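\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
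\numberwithin{equation}{section}

\begin{document}

\title{Optimal sample complexity of fitted value iteration\\ for bicausal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithms, how the sample complexity of bicausal optimal transport (OT) with value function approximation depends on the accuracy $\eps$ and the concentrability coefficient $C$. Consider Lipschitz function classes and states in $\R^d$, and put $q=\max\{d,2\}$. The bounds of Bayraktar and Han for fitted value iteration (FVI) call for $C^{q+1}\eps^{-2q-2}$ samples. We give a variant of FVI that needs $\sqrt{C}\,\eps^{-q}$ samples when states are drawn from the independent coupling, and $C\eps^{-q}$ samples for an arbitrary sampling distribution. We prove that no adaptive algorithm improves either rate. For estimating the value, both rates hold without completeness and without concentrability of the learned coupling. For Lipschitz kernels we also find the sharp rate at which the concentrability-constrained value converges to the bicausal OT cost.
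\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two distributions through the cheapest coupling between them. For laws of time series, it is natural to admit only couplings under which neither process anticipates the other. The result is bicausal OT, which can be solved by dynamic programming \cite{BBLZ}.

On scenario trees, bicausal OT can be computed by linear programming or Sinkhorn-type iterations \cite{EP,PW}. Calo et al.\ \cite{Calo} estimate it from samples of finite Markov chains. For Lipschitz kernels on $[0,1]^d$ and horizon $T$, the adapted empirical measure \cite{BBBW} reaches accuracy $\eps$ with about $\eps^{-d(T-1)-\max\{d,2\}}$ paths. Cao et al.\ \cite{Cao} recently proved regret bounds for policy gradient on a penalized relaxation, under a Polyak--\L{}ojasiewicz condition.

The work closest to ours is that of Bayraktar and Han \cite{BH}. They introduced fitted value iteration (FVI) for bicausal OT, so that the number of samples depends on the size of a function class. At each time, their algorithm draws $N$ states and $B$ successors of each state. Their main results \cite[Theorems 3.10 and 3.16]{BH} bound the Bellman error. For parametric classes with metric entropy $H$, the better of the two has order $T(\zeta+B^{-1/q}+H/N)$ up to logarithms. Here $\zeta$ is the completeness error and $q=\max\{d,2p\}$, where $p=1$ for Lipschitz classes. The value suboptimality is then at most $2\sqrt{CT}$ times the square root of the Bellman error, where $C$ is a concentrability coefficient. For a statistical error of $\eps$, these bounds therefore call for about
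\begin{equation}\label{eq:old}
T^{2q+3}\,H\,C^{q+1}\,\eps^{-2q-2}
\end{equation}
samples. We obtain the following results.

First, when states are drawn from the independent coupling, a modified FVI reaches the same guarantee with about
\begin{equation}\label{eq:new}
T^{\max\{q,3\}+1}\,\big(H+\sqrt{CH}\big)\,\eps^{-q}
\end{equation}
samples (Theorem \ref{thm:main}). The square root of $C$ comes from a feature of transport: all policies have the same two marginals. For an arbitrary sampling distribution, $H+\sqrt{CH}$ is replaced by $CH$. For estimating the value, the same counts suffice without completeness and without any condition on the learned coupling (Theorem \ref{thm:value}).

Second, the joint dependence on $C$ and $\eps$ is optimal up to logarithms in both cases, when $p=1$ or $d\ge 2p$ (Theorem \ref{thm:lower}). The factor $\eps^{-d}$ alone is known to be necessary, up to logarithms, in static OT \cite{Liang,NWR}. We show that it is multiplied by $\sqrt C$ or $C$, respectively.

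Third, the guarantees in \cite{BH} refer to a constrained value, whose rate of convergence as $C\to\infty$ is left open there. For Lipschitz kernels we show that the rate is $C^{-1/(d(T-1))}$. For classes of logarithmic entropy, the true bicausal cost then has sample complexity $\eps^{-d(T-1)/2-\max\{d,2\}}$ up to logarithms (Corollary \ref{cor:end}).

Sections \ref{sec:notation} and \ref{sec:bic} fix the setting. Section \ref{sec:FVI} describes the algorithm, Section \ref{sec:complexity} states the upper and lower bounds, and Section \ref{sec:NN} treats neural networks and Lipschitz kernels. Proofs and auxiliary results are in the Appendix.

\subsection{Notation and preliminaries}\label{sec:notation}

The two processes take values in closed sets $\cX_t,\cY_t\subseteq\R^d$, $t=0,\dots,T$. We write $s_t=(x_t,y_t)$ and $s_{0:t}=(x_{0:t},y_{0:t})$. The initial state $s_0$ is fixed. For $p\ge1$, $W_p$ is the Wasserstein distance, with ground metric $(|x-x'|^p+|y-y'|^p)^{1/p}$ on pairs. Throughout, $q=\max\{d,2p\}$.

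The covering number $\cN(\eta,\cG)$ is the least number of closed uniform-norm balls of radius $\eta$, with centers in $\cG$, that cover $\cG$. The symbol $\lesssim$ hides absolute constants. The symbol $\widetilde O$ also hides constants depending on $p$, $d$ and the tail parameters of Assumption \ref{as:tail}, and factors polylogarithmic in the other parameters.

\subsection{Bicausal optimal transport}\label{sec:bic}

The laws $\mu,\nu$ are given by weakly continuous kernels $\mu(\cdot|x_{0:t})$ and $\nu(\cdot|y_{0:t})$ for the next state. Let $\Pi(s_{0:t})$ be the set of couplings of these two measures. A coupling $\pi$ of $\mu$ and $\nu$ is bicausal, written $\pi\in\Pi_{bc}$, if $\pi(ds_{t+1}|s_{0:t})\in\Pi(s_{0:t})$ almost surely for each $t<T$. We write $\mu_t,\nu_t,\pi_t$ for the laws of the histories up to time $t$. For a bounded continuous cost $c$, set
\[
J(\pi)=\int c(s_{1:T})\,d\pi,\qquad V_0=\inf_{\pi\in\Pi_{bc}}J(\pi).
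\]
The Bellman operator is
\begin{equation}\label{eq:T}
\cT[f_{t+1}](s_{0:t})=\min_{\gamma\in\Pi(s_{0:t})}\int f_{t+1}(s_{0:t},s_{t+1})\,\gamma(ds_{t+1}).
\end{equation}
It acts on bounded continuous functions, admits Borel minimizers, and is nonexpansive in the uniform norm. The recursion $V_T=c$, $V_t=\cT[V_{t+1}]$ ends at $V_0$ \cite[Proposition 5.2]{BBLZ}.

\section{Fitted value iteration}\label{sec:FVI}

We use the access model of \cite{BH}. The kernels are unknown. A \emph{query} at a history $x_{0:t}$ or $y_{0:t}$ returns an independent draw from the corresponding kernel. Histories are drawn from a sampling distribution $\beta$ on $s_{0:T-1}$, with time-$t$ history law $\beta_t$. We charge $2t$ queries for a draw from $\beta_t$. We call $\beta$ \emph{independent} if $\beta_t=\mu_t\otimes\nu_t$ for all $t<T$; this is the choice implemented in \cite{BH}.

The approximators are $f=(f_0,\dots,f_T)\in\cF=\cF_0\times\dots\times\cF_T$, where $\cF_T=\{c\}$. The residual of $f$ at time $t$ is $r^f_t=f_t-\cT[f_{t+1}]$.

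\subsection{Motivation}

A batch of successors of $x_{0:t}$ can be reused against any $y_{0:t}$. Under the independent coupling, $2n$ batches thus give $n^2$ regression targets. These targets are dependent, and they may all miss a set $A\times\cY_{0:t}$ with $\mu_t(A)\approx1/n$. But every coupling gives such a set the same small mass. Lemma \ref{lem:cross} makes this observation quantitative.

We also vary the batch size. Large residuals matter even when they are rare, but small batches detect them. Small residuals require large batches, but matter only when they are frequent. This allocation is the principle behind Levin's work investment strategy \cite[Section 8.2.4]{Gold} and multilevel Monte Carlo \cite{Giles}.

Finally, our loss ignores small residuals, so uniform approximation errors are not multiplied by $\sqrt C$. Amortila, Cao and Krishnamurthy \cite{ACK} obtained this effect in regression and reinforcement learning by a related filtering device.

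\subsection{Algorithm}

A \emph{design} of size $(n,B)$ at time $t$ consists of $n$ independent histories $(u_a,v_a)\sim\beta_t$, together with $B$ queries at each $u_a$ and $B$ queries at each $v_a$. We use it in one of two ways.
\begin{itemize}
\item The points of the \emph{paired} design are the $n$ pairs $(u_a,v_a)$.
\item The points of the \emph{crossed} design are the $n^2$ pairs $(u_a,v_{a'})$. This design is used only when $\beta$ is independent.
\end{itemize}
At a design point, $\widehat\cT[f_{t+1}]$ denotes \eqref{eq:T} with the two kernels replaced by the empirical measures of the two batches. Design points are counted with multiplicity, and each keeps its own batches.

The inputs are a resolution $\eta\in(0,1]$, a failure probability $\delta\in(0,1)$ and a number $C\ge1$. With $K,L,H$ from Section \ref{sec:upper}, put
\begin{gather*}
j_*=\lceil\log_2(K/\eta)\rceil,\qquad I=\lceil\ln(3T/\delta)\rceil,\qquad k=2H+\ln\frac{12TI(j_*+1)}{\delta},\\
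\kappa=k+\sqrt{Ck}\quad\text{(crossed design)},\qquad \kappa=Ck\quad\text{(paired design)}.
\end{gather*}
For $j=0,\dots,j_*$, let $\tau_j=2^j\eta$ and $z_j=\min\{1,\tau_j/(2L)\}$, and set
\begin{equation}\label{eq:sizes}
n_j=\lceil (j+1)^24^j\kappa\rceil,\qquad
B_j=\left\lceil\frac{\ln^2(2+1/z_j)}{C_2z_j^q}\,\ln\frac{6C_1TI\sum_{l}n_l}{\delta}\right\rceil .
\end{equation}
The constants $C_1,C_2$ are those of Lemma \ref{lem:FG}. The loss at level $j$ is
\[
\phi_j(z)=\min\{(|z|-3\tau_j)_+,\ \tau_j\}^2 .
\]

\begin{algorithm}[h]
\caption{Multilevel fitted value iteration}\label{alg}
\begin{algorithmic}[1]
\State Set $\hat f_T=c$.
\For{$t=T-1,\dots,0$}
\State For each $1\le i\le I$ and $0\le j\le j_*$, draw a fresh design of size $(n_j,B_j)$. Let $\hat\beta_{t,i,j}$ be the uniform distribution on its points.
\State Define
\[
\hL_t(f_t,f_{t+1})=\min_{1\le i\le I}\ \sum_{j=0}^{j_*}\int\phi_j\big(f_t-\widehat\cT[f_{t+1}]\big)\,d\hat\beta_{t,i,j}.
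\]
\State Choose $\hat f_t\in\arg\min_{f_t\in\cF_t}\hL_t(f_t,\hat f_{t+1})$.
\EndFor
\State \textbf{Output:} $\hat f=(\hat f_0,\dots,\hat f_T)$.
\end{algorithmic}
\end{algorithm}

We abbreviate $\hL_t(f)=\hL_t(f_t,f_{t+1})$. As in \cite{BH}, minimizers are assumed to exist and optimization error is not counted. Data-dependent choices are taken to be measurable.

\section{Sample complexity}\label{sec:complexity}

\subsection{Value suboptimality and Bellman error}

Following \cite{BH}, define the constrained couplings, the constrained value and the Bellman error by
\begin{gather*}
\Pi_C=\Big\{\pi\in\Pi_{bc}:\ \pi_t\ll\beta_t\text{ and }\int\Big(\frac{d\pi_t}{d\beta_t}\Big)^2d\beta_t\le C\text{ for all }t<T\Big\},\\
V^C=\inf_{\pi\in\Pi_C}J(\pi),\qquad \cB(f)=\sum_{t=0}^{T-1}\int (r^f_t)^2\,d\beta_t .
\end{gather*}
A greedy coupling $\pi^f$ uses a minimizer of \eqref{eq:T} at each step. The concentrability assumption of \cite{BH} is that $\pi^{\hat f}\in\Pi_C$. We work with the quantity
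\[
\cR_C(f)=\sum_{t=0}^{T-1}\ \sup_{\pi\in\Pi_C}\int|r^f_t|\,d\pi_t .
\]
If $\Pi_C$ is empty, we set $V^C=\infty$ and take the suprema to be zero. The next lemma is the telescoping step of \cite[Lemma 3.3]{BH}.

\begin{lemma}\label{lem:tele}
Every $f\in\cF$ satisfies $f_0\le V^C+\cR_C(f)$. If $\pi^f\in\Pi_C$, then
\begin{equation}\label{eq:subopt}
|f_0-V^C|\le\cR_C(f)\qquad\text{and}\qquad 2|r_0^f|+J(\pi^f)-V^C\le2\cR_C(f).
\end{equation}
\end{lemma}

The left side of the last inequality is the value suboptimality of \cite[Definition 3.2]{BH}. The analysis there continues with the Cauchy--Schwarz bound $\cR_C(f)\le\sqrt{CT\cB(f)}$. We will bound $\cR_C$ directly.

\subsection{Error bounds for the fitted iteration}\label{sec:upper}

\begin{assumption}\label{as:bound}
There are $K,H\ge1$ such that, for every $t$, the functions in $\cF_t$ are continuous and bounded by $K$ in absolute value, and $\ln\cN(\eta,\cF_t)\le H$.
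\end{assumption}

\begin{assumption}\label{as:lip}
There is $L>0$ such that
\[
\Big|\int f_{t+1}(s_{0:t},\cdot)\,d\gamma-\int f_{t+1}(s_{0:t},\cdot)\,d\hat\gamma\Big|\le L\,W_p(\gamma,\hat\gamma)
\]
for all $t<T$, $f_{t+1}\in\cF_{t+1}$, histories $s_{0:t}$, $\gamma\in\Pi(s_{0:t})$, and couplings $\hat\gamma$ of empirical measures of the two kernels.
\end{assumption}

\begin{assumption}\label{as:tail}
There are $a_0>p$, $\xi_0>0$ and $C_0<\infty$ such that each measure $\mu(\cdot|x_{0:t})$ and $\nu(\cdot|y_{0:t})$ has a translate $P$ with $\int e^{\xi_0|x|^{a_0}}P(dx)\le C_0$.
\end{assumption}

The last two are Assumptions 3.7 and 3.9 of \cite{BH}. They hold with $p=1$ if the state spaces are bounded and the functions are uniformly Lipschitz in the last state. We measure approximation error by
\[
\cE_t(f)=\int (r^f_t)^2\,\one\{|r^f_t|>2\eta\}\,d\beta_t .
\]

\begin{assumption}\label{as:complete}
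There is $\zeta\ge0$ such that, for each $t<T$ and $f_{t+1}\in\cF_{t+1}$, some $f_t\in\cF_t$ satisfies $\cE_t(f_t,f_{t+1})\le\zeta$.
\end{assumption}

Without the indicator, this is the approximate completeness of \cite[Assumption 3.6]{BH}. Our version is weaker. It holds with $\zeta=0$ if each $\cT[f_{t+1}]$ is uniformly within $2\eta$ of a member of $\cF_t$.

The main tool is a weighted lower-tail bound in the spirit of Janson's inequality \cite{Janson}. We will apply it to the density of a coupling, restricted to a level set of a residual.

\begin{lemma}\label{lem:cross}
Let $P,P'$ be probability measures. Let $w\ge0$ be measurable, vanish outside a measurable set $S$, and satisfy
\[
\int w(u,v)P'(dv)\le1\ \text{ for $P$-a.e. }u,\qquad \int w(u,v)P(du)\le1\ \text{ for $P'$-a.e. }v.
\]
Put $m=\int w\,d(P\otimes P')$, and suppose $\chi=\int w^2\,d(P\otimes P')<\infty$. Let $u_1,\dots,u_n\sim P$ and $v_1,\dots,v_n\sim P'$ be independent, and let $\hat\beta=n^{-2}\sum_{a,a'}\delta_{(u_a,v_{a'})}$. For every $k>0$, with probability at least $1-2e^{-k}$,
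\[
m\le\max\Big\{\sqrt{8\chi\,\hat\beta(S)},\ \frac{64k}{n},\ \frac{8\sqrt{\chi k}}{n}\Big\}.
\]
\end{lemma}

For the $n$ diagonal pairs alone, Chernoff's bound and Cauchy--Schwarz give a remainder of order $\sqrt{\chi k/n}$. The lemma reduces it to $(k+\sqrt{\chi k})/n$.

\begin{proposition}\label{prop:uniform}
Under Assumptions \ref{as:bound}--\ref{as:tail}, and for either design, the following hold with probability at least $1-2\delta/3$, simultaneously for all $f\in\cF$ and $t<T$:
\begin{align}
\hL_t(f)&\le Z_t(f):=\min_{i\le I}\sum_j\tau_j^2\,\hat\beta_{t,i,j}\big(|r^f_t|>2\tau_j\big),\label{eq:U1}\\
\int(r^f_t)^2\,d\beta_t&\lesssim\hL_t(f)+\eta^2,\label{eq:U2}\\
\sup_{\pi\in\Pi_C}\int|r^f_t|\,d\pi_t&\le46\sqrt{C\hL_t(f)}+2100\,\eta.\label{eq:U3}
\end{align}
\end{proposition}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:bound}--\ref{as:complete} hold. With probability at least $1-\delta$, the output of Algorithm \ref{alg} satisfies
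\[
\cB(\hat f)\lesssim T(\zeta+\eta^2)\qquad\text{and}\qquad \cR_C(\hat f)\le 46\,T\sqrt{C\zeta}+2100\,T\eta .
\]
The number of queries is
\begin{equation}\label{eq:count}
\widetilde O\Big(T\kappa_0\big[(L/\eta)^q+T(K/\eta)^2\big]\Big),\qquad
\kappa_0=\begin{cases}H+\sqrt{CH}&\text{for the crossed design,}\\ CH&\text{for the paired design.}\end{cases}
\end{equation}
\end{theorem}

Take $\eta=\eps/(10^4T)$. Under the concentrability assumption of \cite{BH}, Lemma \ref{lem:tele} bounds the value suboptimality by $92\,T\sqrt{C\zeta}+\eps$. For fixed $K$ and $L$, the crossed design then uses the number of queries stated in \eqref{eq:new}.

If only the Bellman error is wanted, take $C=1$. With $T,K,L$ fixed and a budget of $Q$ queries, its statistical part is $\widetilde O((H/Q)^{2/q})$. The best choice of $N$ and $B$ in \cite[Theorem 3.16]{BH} gives $(H/Q)^{1/(q+1)}$.

There are two costs relative to \cite{BH}. The term in $\zeta$ carries a larger absolute constant. Also, we measure capacity by covering numbers and not by Rademacher complexities. Section \ref{sec:cover} shows that the entropy condition used in \cite{BH} to evaluate local Rademacher complexities implies ours.

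\subsection{Value bounds without completeness}

The condition $\pi^{\hat f}\in\Pi_C$ is restrictive. For $T\ge2$, independent $\beta$ and atomless kernels, it fails for every $C$ if the greedy coupling is induced by a map. It can be dropped, together with completeness, when the aim is the value. Using the same data, define
\[
\widehat V=\sup_{f\in\cF}\Big\{f_0-46\sum_{t=0}^{T-1}\sqrt{C\hL_t(f)}\Big\}.
\]
The idea of optimizing the initial value over nearly Bellman-consistent functions comes from approximate linear programming \cite{dFVR} and Bellman-consistent pessimism \cite{Xie}.

\begin{theorem}\label{thm:value}
Suppose Assumptions \ref{as:bound}--\ref{as:tail} hold, and fix $f^\circ\in\cF$. With the number of queries in \eqref{eq:count}, and with probability at least $1-\delta$,
\[
f_0^\circ-46\sum_{t=0}^{T-1}\sqrt{C\cE_t(f^\circ)}\ \le\ \widehat V\ \le\ V^C+2100\,T\eta .
\]
If $\|f^\circ_t-V_t\|_\infty\le\eta$ for all $t$, the left side is at least $V_0-\eta$.
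\end{theorem}

\subsection{Lower bounds}

An algorithm may now be randomized and may query any histories adaptively. It knows the cost, the function classes, $\beta$, and the family to which $(\mu,\nu)$ belongs.

\begin{theorem}\label{thm:lower}
For each $d\ge1$ there is $c_d\in(0,1)$ with the following property. Let the integers $b,T,C\ge2$ satisfy either
\[
\text{\rm(i)}\ \ C=b^{T-1},\qquad\text{or}\qquad\text{\rm(ii)}\ \ b=2,\quad T=1+2\lceil\log_2C\rceil^2 .
\]
Let $\eps\in(0,1/2)$ and $\Lambda=\ln(b^{T-1}/\eps)$. Suppose that $\eps\Lambda^{12}\le c_d$ and $b\le c_d(\eps\Lambda^2)^{-d}$. Then there are finite state spaces in $[0,1]^d$, a cost, classes $\cF$, a distribution $\beta$, and a family $\cM$ of pairs $(\mu,\nu)$ such that, for every pair in $\cM$:
\begin{enumerate}
\item[(a)] Assumptions \ref{as:bound}--\ref{as:tail} hold with $K=L=1$ and $H=\ln(C+1)$, for every $p$ and every $\eta\ge\eps/(10^4T)$. Completeness is exact: $\cT[\cF_{t+1}]\subseteq\cF_t$. The cost is $1$-Lipschitz, and the kernels are $1$-Lipschitz in $W_1$.
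\item[(b)] In case {\rm(i)}, $\beta$ is independent and $\Pi_C=\Pi_{bc}$. In case {\rm(ii)}, $V^C\le V_0+\eps/2$.
\end{enumerate}
If an algorithm makes at most $Q$ queries and estimates $V_0$ within $\eps$ with probability at least $2/3$ for every pair in $\cM$, then
\[
Q\ \ge\ c_d\,\Lambda^{-2d-12}\,\eps^{-\max\{d,2\}}\times
\begin{cases}\sqrt C&\text{in case {\rm(i)},}\\ C&\text{in case {\rm(ii)}.}\end{cases}
\]
\end{theorem}

In both cases $T$ and $H$ are polylogarithmic in $C$. For $b=2$, the conditions only ask that $1/\eps$ exceed a fixed polynomial in $\ln C$. So when $q=\max\{d,2\}$, the crossed design in Theorems \ref{thm:main} and \ref{thm:value} matches case (i) up to logarithms. The paired design in Theorem \ref{thm:value} matches case (ii).

The exponent $2/q$ for the Bellman error is then optimal too. Indeed, in case (i) with $b=T=C=2$, every $f$ satisfies $|f_0-V_0|\le2\sqrt{\cB(f)}$.

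\section{Neural networks and Lipschitz kernels}\label{sec:NN}

\subsection{Covering numbers}\label{sec:cover}

For neural networks, \cite[Section 4.1]{BH} uses the bound $\ln\cN_\infty(\eta,\cF_t)\le C_{NN}(1+\ln(1/\eta))$. Here $\cN_\infty$ is the supremum, over all finite samples, of the covering number in the empirical maximum norm.

A finite family with pairwise uniform distances above $\eta$ is already separated in this way on some finite sample. It thus has at most $\cN_\infty(\eta/2,\cF_t)$ members, and a maximal such family is an $\eta$-cover. We may therefore take $H=\max\{1,C_{NN}(1+\ln(2/\eta))\}$.

The approximation bounds for ReLU and sigmoid networks in \cite[Section 4.2]{BH} are proved in the uniform norm. Once they are at most $2\eta$, Assumption \ref{as:complete} holds with $\zeta=0$.

\subsection{Convergence to the unconstrained value}

\begin{assumption}\label{as:kernel}
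We have $T\ge2$ and $\cX_t,\cY_t\subseteq[0,1]^d$, and $\beta$ is independent. For the metric $\sum_l|x_l-x_l'|$ on histories, $c(\cdot,y)$ is $L_c$-Lipschitz for each $y$, and $x_{0:t}\mapsto\mu(\cdot|x_{0:t})$ is $L_\mu$-Lipschitz in $W_1$.
\end{assumption}

Under this assumption, the next result answers the question raised after Lemma 3.3 in \cite{BH}. Its proof applies, one period at a time, the block approximation used for static OT in \cite{CDPS,EN}.

\begin{proposition}\label{prop:rate}
Under Assumption \ref{as:kernel}, for all $C\ge1$,
\[
0\le V^C-V_0\le2\sqrt d\,(T-1)L_c(1+L_\mu)^{T-1}\,C^{-1/(d(T-1))}.
\]
If both processes are i.i.d.\ uniform on $[0,1]^d$ and $c=\sum_{t\ge1}|x_t-y_t|$, then $V^C-V_0\ge\frac1{16}C^{-1/(d(T-1))}$.
\end{proposition}

\begin{corollary}\label{cor:end}
Fix $d,T,K,L,L_c,L_\mu$. Let $\eps\in(0,1)$ and $\eta=\eps/(10^4T)$. Suppose Assumptions \ref{as:bound}, \ref{as:lip} with $p=1$, and \ref{as:kernel} hold, and each $V_t$ is uniformly within $\eta$ of a member of $\cF_t$. For a suitable $C$, the crossed design gives $|\widehat V-V_0|\le\eps$ with probability at least $1-\delta$, using
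\[
\widetilde O\Big(\big(H+\sqrt H\,\eps^{-d(T-1)/2}\big)\,\eps^{-\max\{d,2\}}\Big)
\]
queries. The implied constant depends on the fixed parameters. For $K=L=L_c=L_\mu=1$ and $H=O(\ln(1/\eps))$, no algorithm improves the exponent $d(T-1)/2+\max\{d,2\}$.
\end{corollary}

The corollary has no concentrability or completeness assumption. Its count is smaller than that of the adapted empirical measure \cite{BBBW} whenever $H$ is polynomially smaller than $\eps^{-d(T-1)}$. That estimator, on the other hand, needs neither a function class nor conditional queries.

\section{Concluding remarks}

For Lipschitz classes, the dependence of the sample complexity on $C$ and $\eps$ is $\sqrt C\,\eps^{-\max\{d,2\}}$ under independent sampling and $C\eps^{-\max\{d,2\}}$ in general, up to logarithms. We do not claim that the powers of $T$ and $H$ are optimal.

The results count samples only. A crossed design of size $n$ requires $n^2$ discrete transport problems, and the loss is not convex. We have not optimized the constants or tested the method numerically.

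\appendix

\section{Proofs of results in Section \ref{sec:complexity}}

\begin{proof}[Proof of Lemma \ref{lem:tele}]
For $\pi\in\Pi_{bc}$ we have $\int f_{t+1}\,\pi(ds_{t+1}|s_{0:t})\ge\cT[f_{t+1}](s_{0:t})$ almost surely. Summing over $t$ gives
\[
f_0-J(\pi)\le\sum_{t=0}^{T-1}\int r_t^f\,d\pi_t,
\]
with equality for $\pi=\pi^f$. The first claim follows. If $\pi^f\in\Pi_C$, the equality gives $f_0\ge J(\pi^f)-\cR_C(f)\ge V^C-\cR_C(f)$. Subtracting the equality from the inequality cancels the term $t=0$:
\[
J(\pi^f)-J(\pi)\le\sum_{t=1}^{T-1}\Big(\int r^f_t\,d\pi_t-\int r^f_t\,d\pi^f_t\Big).
\]
For $\pi\in\Pi_C$ the right side is at most $2\cR_C(f)-2|r_0^f|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
We may assume that $nm>64k$ and $nm>8\sqrt{\chi k}$. We twice use the inequality
\begin{equation}\label{eq:trunc}
\min\{z,\lambda\}\ge z-z^2/(4\lambda),\qquad z\ge0,\ \lambda>0.
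\end{equation}
Let $\tilde w=\min\{w,\chi/m\}$. By \eqref{eq:trunc}, $\int\tilde w\,d(P\otimes P')\ge3m/4$. Define
\[
h(u)=\frac1n\sum_{a'=1}^n\tilde w(u,v_{a'}),\qquad\lambda=1+\frac{\chi}{nm},\qquad Y=\int\min\{h,\lambda\}\,dP .
\]
By independence and the first marginal condition, for $P$-a.e.\ $u$,
\[
\E h(u)^2\le\int w(u,v)P'(dv)+\frac1n\int w(u,v)^2P'(dv).
\]
Hence $\E\int h^2dP\le m+\chi/n=m\lambda$, and \eqref{eq:trunc} gives $\E Y\ge3m/4-m/4=m/2$.

Let $Y_{a'}$ be defined like $Y$, with the term of index $a'$ omitted from $h$. The second marginal condition gives $0\le n(Y-Y_{a'})\le1$ almost surely. The function $\varphi=\min\{\cdot,\lambda\}$ is concave and vanishes at zero. Thus $\varphi(z)-\varphi(z-z')\le(z'/z)\varphi(z)$ for $z>0$ and $0\le z'\le z$. Summing over $a'$ and integrating yields $\sum_{a'}(Y-Y_{a'})\le Y$. Lemma \ref{lem:self}, applied to $nY$, shows that
\[
\p(Y<m/4)\le e^{-nm/16}.
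\]

Now condition on $v_1,\dots,v_n$ with $Y\ge m/4$. The variables $\min\{h(u_a),\lambda\}/\lambda$ are independent, lie in $[0,1]$, and have mean $Y/\lambda$. By Lemma \ref{lem:self}, outside an event of probability $e^{-nm/(32\lambda)}$,
\[
\frac m8\le\frac1n\sum_ah(u_a)=\int\tilde w\,d\hat\beta\le\frac{\chi}{m}\,\hat\beta(S).
\]
This gives $m\le\sqrt{8\chi\hat\beta(S)}$. The total failure probability is at most
\[
2\exp\Big(-\frac{(nm)^2}{32(nm+\chi)}\Big)\le2e^{-k},
\]
because $32k\,nm$ and $32k\chi$ are each at most $(nm)^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
\emph{Step 1: accuracy of the batches.} There are $2TI\sum_jn_j$ batches. Apply Lemma \ref{lem:FG} to each, conditionally on its history, and use \eqref{eq:sizes}. With probability at least $1-\delta/3$, every empirical measure at every level $j$ is within $\tau_j/(2L)$ of its kernel in $W_p$. By Lemma \ref{lem:shadow}, at every level-$j$ design point and for every $f_{t+1}\in\cF_{t+1}$,
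\begin{equation}\label{eq:acc}
\big|\widehat\cT[f_{t+1}]-\cT[f_{t+1}]\big|\le\tau_j .
\end{equation}
The level-$j$ loss is at most $\tau_j^2$, and by \eqref{eq:acc} it vanishes where $|r_t^f|\le2\tau_j$. This proves \eqref{eq:U1}.

\emph{Step 2: a finite family of level sets.} Take $\eta$-covers of $\cF_t$ and $\cF_{t+1}$, and let $\cG_t$ be the set of residuals of pairs of centers. Then $|\cG_t|\le e^{2H}$. Since $\cT$ is nonexpansive, each $r_t^f$ is uniformly within $2\eta$ of some $g\in\cG_t$. As $|g|\le2K$, the sets
\[
S_j^g=\{8\tau_j<|g|\le16\tau_j\},\qquad j=0,\dots,j_*,
\]
partition $\{|g|>8\eta\}$.

For fixed $t,i,j,g$, with probability at least $1-2e^{-k}$,
\begin{equation}\label{eq:setbeta}
\beta_t(S^g_j)\le8\hat\beta_{t,i,j}(S^g_j)+64k/n_j .
\end{equation}
For the paired design, this is Lemma \ref{lem:self} for a binomial variable. For the crossed design, it is Lemma \ref{lem:cross} with $w=\one_{S^g_j}$ and $m=\chi=\beta_t(S_j^g)$.

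For the crossed design we need one more family of events. For each $t$ and $g\in\cG_t$, fix a nonrandom $\pi^g\in\Pi_C$ with
\[
\int|g|\,d\pi^g_t\ge\sup_{\pi\in\Pi_C}\int|g|\,d\pi_t-\eta .
\]
Let $\rho=d\pi_t^g/d\beta_t$ and $\chi_j=\int_{S^g_j}\rho^2\,d\beta_t$, so that $\sum_j\chi_j\le C$. The marginals of $\pi_t^g$ are $\mu_t$ and $\nu_t$. Hence $w=\rho\one_{S_j^g}$ satisfies the conditions of Lemma \ref{lem:cross}, and with probability at least $1-2e^{-k}$,
\begin{equation}\label{eq:setpi}
\pi^g_t(S^g_j)\le\sqrt{8\chi_j\hat\beta_{t,i,j}(S^g_j)}+64\kappa/n_j .
\end{equation}
All instances of \eqref{eq:setbeta} and \eqref{eq:setpi} hold outside an event of probability at most $4TI(j_*+1)e^{2H-k}=\delta/3$. From now on, assume that they and \eqref{eq:acc} hold.

\emph{Step 3: summing the levels.} Fix $f$ and $t$. Choose $g\in\cG_t$ with $\|g-r_t^f\|_\infty\le2\eta$, and let $i$ attain the minimum in $\hL_t(f)$. At a level-$j$ design point in $S_j^g$,
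\[
|f_t-\widehat\cT[f_{t+1}]|>8\tau_j-2\eta-\tau_j\ge5\tau_j,
\]
so the loss there equals $\tau_j^2$. Therefore
\begin{equation}\label{eq:layer}
\sum_j\tau_j^2\,\hat\beta_{t,i,j}(S^g_j)\le\hL_t(f).
\end{equation}
By \eqref{eq:sizes}, $\sum_j\tau_j^2/n_j\le2\eta^2/\kappa$ and $\sum_j\tau_j/n_j\le2\eta/\kappa$. With \eqref{eq:setbeta} we obtain
\begin{equation}\label{eq:L2}
\int_{\{|g|>8\eta\}}g^2\,d\beta_t\le256\sum_j\tau_j^2\beta_t(S_j^g)\le2^{11}\hL_t(f)+2^{15}\eta^2k/\kappa .
\end{equation}
Since $\kappa\ge k$, this proves \eqref{eq:U2}.

In the paired design $k/\kappa=1/C$. For $\pi\in\Pi_C$, Cauchy--Schwarz and \eqref{eq:L2} give
\[
\int|r_t^f|\,d\pi_t\le10\eta+\big(2^{11}C\hL_t(f)+2^{15}\eta^2\big)^{1/2},
\]
which implies \eqref{eq:U3}. In the crossed design, we use \eqref{eq:setpi}, Cauchy--Schwarz over $j$, and \eqref{eq:layer}:
\[
\int|g|\,d\pi_t^g\le8\eta+16\sum_j\tau_j\pi_t^g(S_j^g)\le8\eta+16\sqrt{8C\hL_t(f)}+2048\,\eta .
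\]
Passing from $\pi^g$ to any $\pi\in\Pi_C$ adds at most $\eta$, and passing from $g$ to $r_t^f$ adds at most $2\eta$. As $16\sqrt8<46$, \eqref{eq:U3} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Summing a geometric series shows that, for every real $r$,
\[
\sum_j\tau_j^2\,\one\{|r|>2\tau_j\}\le\tfrac13r^2\,\one\{|r|>2\eta\}.
\]
Each design point has law $\beta_t$. For fixed $f$, each of the $I$ independent sums in $Z_t(f)$ thus has mean at most $\cE_t(f)/3$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\p\big(Z_t(f)>\cE_t(f)\big)\le3^{-I}\le\delta/(3T).
\end{equation}
This also holds if $\cE_t(f)=0$, since the sums then vanish almost surely.

The designs at time $t$ are independent of $\hat f_{t+1}$. Condition on the data from later times, choose $f_t^\circ$ for $\hat f_{t+1}$ by Assumption \ref{as:complete}, and apply \eqref{eq:markov}. With probability at least $1-\delta$, the conclusions of Proposition \ref{prop:uniform} hold and, for all $t$,
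\[
\hL_t(\hat f_t,\hat f_{t+1})\le\hL_t(f_t^\circ,\hat f_{t+1})\le Z_t(f_t^\circ,\hat f_{t+1})\le\zeta .
\]
Summing \eqref{eq:U2} and \eqref{eq:U3} over $t$ gives the two error bounds.

The number of queries is at most $2TI\sum_jn_j(B_j+T)$. Here $n_j=\widetilde O(4^j\kappa_0)$ and $B_j=\widetilde O(1+2^{-jq}(L/\eta)^q)$. Since $q\ge2$ and $\sum_j4^j\lesssim(K/\eta)^2$, we obtain \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
On the event of Proposition \ref{prop:uniform}, Lemma \ref{lem:tele} and \eqref{eq:U3} show that every $f\in\cF$ satisfies
\[
f_0-46\sum_t\sqrt{C\hL_t(f)}\le V^C+2100\,T\eta.
\]
By \eqref{eq:U1} and \eqref{eq:markov}, $\hL_t(f^\circ)\le\cE_t(f^\circ)$ for all $t$, outside a further event of probability $\delta/3$. This gives the lower bound. If $\|f_t^\circ-V_t\|_\infty\le\eta$ for all $t$, then $\|r_t^{f^\circ}\|_\infty\le2\eta$ and $\cE_t(f^\circ)=0$.
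\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We hide a shift between the histories of the two processes, as in Simon's problem \cite{Simon}. Each history carries a label, which we make expensive to read by moment matching, as in \cite{LNS,Liang}. The labels must be hidden in such a way that the value functions depend, up to a small error, on the shift alone.

\emph{Step 1: parameters.} Let $M=b^{T-1}$ and $D=\lceil A\Lambda\rceil$. Since $\Lambda\ge T\ln2$, we can choose $A=A(d)$ so large that
\begin{equation}\label{eq:D}
D\ge\max\{10^4,T\},\qquad2M^2e^{-D^2/800}\le\tfrac1{40},\qquad4M\eps^{-d}\sqrt{2/D!}\le\tfrac1{16}.
\end{equation}
Put $\omega=20D^2\eps$ and $\eta_0=\eps/D^2$, so that $\eta_0\le\eps/(10^4T)$. For small $c_d$, the hypotheses give $80D^{12}\eps\le1$ and $b\le(2\omega)^{-d}$. Define
\[
\ell=\begin{cases}2\lfloor1/(4\omega)\rfloor,&d\ge2,\\2D^{10},&d=1,\end{cases}\qquad
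G=\ell^d/2,\qquad\theta=2\omega\ell,\qquad n=\lfloor G/\theta^2\rfloor .
\]
Then $2D^{10}\le\ell\le1/(2\omega)$. Hence $\theta\le1$ and $D^{10}\le G\le\eps^{-d}$. Also $n\ge\ell^{d-2}/(16\omega^2)$, and $\ell\ge1/(4\omega)$ if $d\ge2$. It follows that
\begin{equation}\label{eq:n}
n\ge c'_d\,\Lambda^{-2d-12}\eps^{-\max\{d,2\}}
\end{equation}
for some $c_d'>0$.

\emph{Step 2: the processes.} At times $1,\dots,T-1$, both processes are i.i.d.\ uniform on a $2\omega$-separated set of $b$ points in $[0,1]^d$. Identify this set with $\Z_b$. We call the histories $u,v\in\Z_b^{T-1}$ of the two processes \emph{leaves}; there are $2M$ in all.

At time $T$ the state space is $\{1/\ell,\dots,1\}^d$. Split it into $G$ cells, each consisting of two neighboring points $(i,+1)$ and $(i,-1)$. Given parameters $Z_{u,i},Z'_{v,i}\in[-1,1]$, set
\[
\mu\big((i,\xi)\,|\,u\big)=\frac{1+\theta\xi Z_{u,i}}{2G},\qquad
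\nu\big((i,\xi)\,|\,v\big)=\frac{1+\theta\xi Z'_{v,i}}{2G},\qquad c=\ell^{-1}\one\{x_T\ne y_T\}.
\]
The cost is $1$-Lipschitz. Moving mass within cells shows that any two of these measures are within $\theta/\ell=2\omega$ in $W_1$, so the kernels are $1$-Lipschitz. The last transport problem is $\ell^{-1}$ times a total variation distance, and thus
\begin{equation}\label{eq:VT}
V_{T-1}(u,v)=\frac\omega G\sum_{i=1}^G|Z_{u,i}-Z'_{v,i}| .
\end{equation}

Next choose a set $\Sigma\subseteq\Z_b^{T-1}$ of $C$ shifts. In case (i), take the whole group. In case (ii), let $e_*=2\lceil\log_2C\rceil$, and require that no nonempty subset of $\Sigma$ with at most $e_*$ elements sum to zero. Such a set can be built greedily, since each new element must avoid at most $C^{e_*-1}<2^{T-1}$ sums of earlier ones. Let $\beta$ be the law of $(u,u+\alpha)$, where $u$ and $\alpha$ are independent and uniform on $\Z_b^{T-1}$ and $\Sigma$.

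\emph{Step 3: two priors.} Let $\lambda$ be the law of $\cos\vartheta$ for $\vartheta$ uniform on $[0,\pi]$. Let $\psi(\cos\vartheta)=\cos(D\vartheta)$. Then $|\psi|\le1$ and $\int z^r\psi\,d\lambda=0$ for $0\le r<D$. In particular, $\lambda_\sigma=(1+\sigma\psi)\lambda$ is a probability measure for $\sigma=\pm1$.

Each leaf receives a label in $\{\pm1\}^G$, written $\sigma_u$ or $\sigma'_v$. Under the \emph{null prior}, all labels are independent and uniform. Under the \emph{shift prior}, the $\sigma_u$ are independent and uniform, $\alpha\in\Sigma$ is uniform and independent of them, and $\sigma'_{u+\alpha}=\sigma_u$ for all $u$. Given these choices, the parameters are drawn independently, with $Z_{u,i}\sim\lambda_{\sigma_{u,i}}$ and $Z'_{v,i}\sim\lambda_{\sigma'_{v,i}}$.

Fix $u,v$, and under the shift prior condition on $\alpha$. The pairs $(Z_{u,i},Z'_{v,i})$ are i.i.d.\ in $i$. If the prior is the shift prior and $v=u+\alpha$, their density with respect to $\lambda\otimes\lambda$ is $1+\psi(z)\psi(z')$. Otherwise their law is $\lambda\otimes\lambda$. Write $\bar a-\Gamma$ and $\bar a$ for the respective means of $|z-z'|$.

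To compute $\Gamma$, use $|z-z'|=\int_{-1}^1(\one\{z>x\}-\one\{z'>x\})^2dx$ and $\int\psi\,d\lambda=0$:
\[
\Gamma=2\int_{-1}^1\Big(\int_x^1\psi\,d\lambda\Big)^2dx
=\frac{2}{\pi^2D^2}\int_0^\pi\sin^2(D\vartheta)\sin\vartheta\,d\vartheta=\frac{8}{\pi^2(4D^2-1)} .
\]
So $1/(5D^2)\le\Gamma\le1$, and $\omega\Gamma\ge4\eps$.

\emph{Step 4: the classes and the family.} For $0\le t<T$ and $\alpha\in\Sigma$, define
\[
g_t^\varnothing=\omega\bar a,\qquad g_t^\alpha=\omega\bar a-\omega\Gamma\,\one\{y_{1:t}-x_{1:t}=\alpha_{1:t}\},
\]
where the indicator is one at $t=0$. For $t\le T-2$ we have $\cT[g^\varnothing_{t+1}]=g^\varnothing_t$ and $\cT[g^\alpha_{t+1}]=g^\alpha_t$. In the second identity, the minimum is attained by $y_{t+1}=x_{t+1}+\alpha_{t+1}$.

Let $\cF_t$ consist of all functions within uniform distance $\eta_0$ of one of these $C+1$ functions. Its members are bounded by one and have oscillation at most $\omega\Gamma+2\eta_0\le2\omega$. They are therefore $1$-Lipschitz. Let $\cM$ consist of the pairs from Step 2 with $V_{T-1}\in\cF_{T-1}$. Nonexpansiveness of $\cT$ gives exact completeness, and (a) follows.

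If $\|V_{T-1}-g^\bullet_{T-1}\|_\infty\le\eta_0$ for some $\bullet\in\Sigma\cup\{\varnothing\}$, nonexpansiveness also gives
\begin{equation}\label{eq:V0}
|V_0-g_0^\bullet|\le\eta_0 .
\end{equation}
In case (i), $\beta$ is independent, and every coupling has $d\pi_t/d\beta_t\le b^t\le C$ for $t<T$. Thus $\Pi_C=\Pi_{bc}$. In case (ii), take $\alpha=\bullet$, or any $\alpha\in\Sigma$ if $\bullet=\varnothing$. Consider the bicausal coupling that follows the shift $\alpha$ and is optimal in the last step. Its densities with respect to $\beta_t$ are at most $C$, so it lies in $\Pi_C$. Its cost is at most $g_0^\bullet+\eta_0\le V_0+2\eta_0$. This proves (b).

Apply Hoeffding's inequality to \eqref{eq:VT}, with a union bound over $(u,v)$. Let $\bullet=\varnothing$ under the null prior and $\bullet=\alpha$ under the shift prior. Then $\|V_{T-1}-g^\bullet_{T-1}\|_\infty>\eta_0$ has probability at most
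\[
2M^2\exp\big(-G\eta_0^2/(2\omega^2)\big)\le2M^2e^{-D^2/800}\le\tfrac1{40}.
\]
Outside these events, \eqref{eq:V0} separates the values of $V_0$ under the two priors by at least $4\eps-2\eta_0>2\eps$. An estimator as in the theorem thus gives a test with error at most $1/3+1/40$ under each prior. So the laws of its output under the two priors are at total variation distance at least $17/60$.

\emph{Step 5: the first $n$ queries at a leaf.} Fix a leaf and its label. We compare the law of the first $n$ answers with a reference law, in which the parameters are i.i.d.\ with law $\lambda$. Under both laws, the cells of the answers are i.i.d.\ uniform. Condition on these cells, and let $N_i$ answers fall in cell $i$.

The sign vectors observed in different cells are independent. In cell $i$, the density of $(\xi_1,\dots,\xi_{N_i})$ with respect to the uniform law is
\[
\E\prod_{l}(1+\theta Z\xi_l)=\sum_{S\subseteq\{1,\dots,N_i\}}\theta^{|S|}\,\E[Z^{|S|}]\prod_{l\in S}\xi_l .
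\]
The moments of $\lambda_{\pm1}$ and $\lambda$ agree below order $D$ and differ by at most one at every order. By Parseval's identity, the squared $L^2$ distance between the two densities is at most $\sum_{r\ge D}\binom{N_i}{r}\theta^{2r}$. Since $\E\binom{N_i}r=\binom nrG^{-r}$ and $n\theta^2\le G$, its mean is at most $\sum_{r\ge D}1/r!\le2/D!$. Summing over cells and using Jensen's inequality, the two laws are within $G\sqrt{2/D!}$ in total variation.

Now modify the simulator. At each leaf, draw the first $n$ answers from the reference law. Draw later answers from their true conditional law, given the label and the earlier answers. This is well defined because every finite answer sequence has positive probability. Given the labels, the answer sequences of different leaves are independent. Under either prior, the modification therefore changes the law of the output by at most $2MG\sqrt{2/D!}$. By \eqref{eq:D}, this is at most $1/32$.

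The modified simulator uses the label of a leaf only after $n$ queries at that leaf. Queries at earlier times and draws from $\beta$ have known laws. Hence an algorithm with $Q$ queries can be simulated by a randomized procedure that reads the labels of at most $h=\lfloor Q/n\rfloor$ leaves and sees nothing else.

\emph{Step 6: few shifts are exposed.} Suppose that $Q\le n\sqrt C/2$ in case (i), or $Q\le nC/32$ in case (ii). Let $U,U'$ be sets of leaves of the two processes with $|U|+|U'|\le h$. We claim that
\begin{equation}\label{eq:expose}
|(U'-U)\cap\Sigma|\le C/16 .
\end{equation}
In case (i), this follows from $|U||U'|\le h^2/4$.

In case (ii), form a bipartite graph on $U\sqcup U'$ by choosing one edge $(u,u+\alpha)$ for each $\alpha\in(U'-U)\cap\Sigma$. Suppose it has more than $2h$ edges. Repeatedly deleting vertices of degree at most two then leaves a nonempty graph of minimum degree at least three. That graph has a cycle of length at most $e_*$. Otherwise, breadth-first search to depth $e_*/2$ would find more than $2^{e_*/2}\ge C\ge h$ distinct vertices. The shifts along this cycle are distinct and sum to zero in $\Z_2^{T-1}$, contrary to the choice of $\Sigma$. So there are at most $2h\le C/16$ edges, which proves \eqref{eq:expose}.

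Fix the random seed of the label-reading procedure. Consider one of its possible transcripts, in which it reads the sets $U$ and $U'$. Under the null prior, this transcript has probability $2^{-G(|U|+|U'|)}$. It has the same probability under the shift prior given any $\alpha\notin U'-U$, because the labels read are then independent and uniform. By \eqref{eq:expose}, its probability under the shift prior is at least $15/16$ of its probability under the null prior. The two transcript laws are thus within $1/16$ in total variation.

With Step 5, the two output laws of the original algorithm are within $1/8<17/60$. This contradicts Step 4. Hence $Q>n\sqrt C/2$ in case (i) and $Q>nC/32$ in case (ii). The theorem follows from \eqref{eq:n}, after decreasing $c_d$.
\end{proof}

\section{Proofs of results in Section \ref{sec:NN}}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Suppose $V_{t+1}$ is $L'$-Lipschitz in the first history. Glue an optimizer of \eqref{eq:T} at $(x_{0:t},y_{0:t})$ to a $W_1$-optimal coupling of $\mu(\cdot|x_{0:t})$ and $\mu(\cdot|x'_{0:t})$. This gives a competitor at $(x'_{0:t},y_{0:t})$ and shows that $V_t$ is $L'(1+L_\mu)$-Lipschitz in the first history. By induction, $L_V=L_c(1+L_\mu)^{T-1}$ is such a Lipschitz constant for all $t\ge1$.

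Let $\ell=\lfloor C^{1/(d(T-1))}\rfloor$, and partition $[0,1]^d$ into $\ell^d$ cubes $A$ of side $1/\ell$. At a history $s_{0:t}$ with $t\le T-2$, write $P,P'$ for the two kernels. Let $\gamma$ be a Borel choice of optimizer for $V_{t+1}$, and define
\[
\tilde\gamma(dx,dy)=\sum_{A:\,P(A)>0}P(dx|A)\,\gamma(A\times dy)\ \in\ \Pi(s_{0:t}).
\]
This resamples $x$ within its cube, so it increases the integral of $V_{t+1}$ by at most $L_V\sqrt d/\ell$. For $x\in A$, its density with respect to $P\otimes P'$ is $\gamma(A|y)/P(A)$. The second moment of this density is
\[
\sum_A\frac1{P(A)}\int\gamma(A|y)^2P'(dy)\le\sum_A\frac1{P(A)}\int\gamma(A|y)P'(dy)\le\ell^d .
\]
Let $\pi$ use $\tilde\gamma$ in the first $T-1$ steps and an optimizer in the last. Then $d\pi_t/d\beta_t$ is a product of $t$ such densities. Integrating backward bounds its second moment by $\ell^{dt}\le C$ for $t<T$, so $\pi\in\Pi_C$. Telescoping gives $J(\pi)-V_0\le(T-1)L_V\sqrt d/\ell$. Since $\ell\ge\frac12C^{1/(d(T-1))}$, the upper bound follows.

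In the example, $V_0=0$. Let $h=\frac12(4C)^{-1/(d(T-1))}$, and let $S$ be the event that all coordinates of $x_{1:T-1}-y_{1:T-1}$ have absolute value at most $h$. Then $\beta_{T-1}(S)\le1/(4C)$. By Cauchy--Schwarz, $\pi_{T-1}(S)\le1/2$ for every $\pi\in\Pi_C$. Hence $V^C\ge h/2\ge\frac1{16}C^{-1/(d(T-1))}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:end}]
Assumption \ref{as:tail} holds because the state spaces are bounded. By Proposition \ref{prop:rate}, some $C=O(\eps^{-d(T-1)})$, depending only on $\eps$ and the fixed parameters, gives $V^C\le V_0+\eps/2$. Theorem \ref{thm:value} then yields $|\widehat V-V_0|\le\eps$ with the stated number of queries.

For the converse, use case (i) of Theorem \ref{thm:lower} with $b=\lfloor(\eps\ln^3(1/\eps))^{-d}\rfloor$. Here $\Lambda=O(\ln(1/\eps))$, so the conditions of that theorem hold for small $\eps$. By (a) and (b), the family satisfies the hypotheses of the corollary with $H=O(\ln(1/\eps))$. Finally, $\sqrt C=b^{(T-1)/2}$ equals $\eps^{-d(T-1)/2}$ up to logarithms.
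\end{proof}

\section{Auxiliary results}

\begin{lemma}[{Self-bounding functions, \cite[Theorem 6.12]{BLM}}]\label{lem:self}
Let $Y\ge0$ be a function of $n$ independent random variables. For each $a$, let $Y_a$ be a function of all but the $a$-th. If $0\le Y-Y_a\le1$ and $\sum_a(Y-Y_a)\le Y$, then $\p(Y\le\E Y/2)\le e^{-\E Y/8}$. This applies in particular to sums of independent $[0,1]$-valued variables.
\end{lemma}

\begin{lemma}[{Consequence of \cite[Theorem 2]{FG}}]\label{lem:FG}
Let $P$ be a probability measure on $\R^d$ that satisfies the moment condition of Assumption \ref{as:tail} after a translation. Let $\hat P_B$ be the empirical measure of $B$ independent draws. There are $C_1\ge1$ and $C_2>0$, depending only on $p,d,a_0,\xi_0,C_0$, such that for $0<z\le1$,
\[
\p\big(W_p(\hat P_B,P)>z\big)\le C_1\exp\big(-C_2Bz^q/\ln^2(2+1/z)\big).
\]
\end{lemma}

\begin{lemma}[{\cite[Lemma C.4]{BH}, by the shadow construction of \cite{ENshadow}}]\label{lem:shadow}
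Let $P,P',\hat P,\hat P'$ have finite $p$-th moments, and let $f$ be bounded and continuous. Suppose $|\int f\,d\gamma-\int f\,d\hat\gamma|\le LW_p(\gamma,\hat\gamma)$ for all couplings $\gamma$ of $P,P'$ and $\hat\gamma$ of $\hat P,\hat P'$. Then
\[
\Big|\min_\gamma\int f\,d\gamma-\min_{\hat\gamma}\int f\,d\hat\gamma\Big|\le L\big(W_p(P,\hat P)+W_p(P',\hat P')\big).
\]
\end{lemma}

\end{document}
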